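\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\textbf{Recoverability and the extensive entanglement of many qudits}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recoverability theorems turn a small loss of relative entropy into a good recovery map, but they say little when the loss is proportional to the size of the system. We prove structure theorems in that regime, for $n$ sites of a fixed dimension $d$, with errors per site that do not depend on $n$. First, suppose that the multipartite information of the sites, conditioned on a finite-dimensional quantum system $C$, is at most $\varepsilon n$. Then their state is within quantum Wasserstein distance $3(d^{8}\varepsilon)^{1/7}n$ of a mixture of product states. The label of this mixture carries no more information about the sites than $C$ does, up to an amount per site that vanishes with $\varepsilon$. Second, if the relative entropy to the fully separable states is small per site, then so is the entanglement of formation, once a small fraction of the sites is discarded. It follows that five entanglement measures are polynomially equivalent per site: the Wasserstein distance to the fully separable states, the relative entropy of entanglement, its regularization, and, when sites may be discarded at unit cost, the squashed entanglement and the entanglement of formation. The main new observation is that small conditional mutual information forces rotated Petz recovery maps to commute approximately.
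\end{abstract}

\section{Introduction}

Conditional independence is useful because it has a structural meaning. If random variables $A_{1},\ldots,A_{n}$ are independent given $C$, then their joint law is a mixture of product laws. This statement is very robust. The conditional multipartite information
\begin{equation}
I(A_{1}:\cdots:A_{n}|C)\equiv\sum_{i=1}^{n}H(A_{i}|C)-H(A_{1}\cdots A_{n}|C)\label{eq:cmpi}
\end{equation}
may be as large as $\varepsilon n$, and Marton's inequality \cite{M86} still places the joint law within Hamming transportation distance $n\sqrt{\varepsilon/2}$ of the corresponding mixture. Such tolerance is essential in information theory and statistical mechanics, where entropies are usually known only to leading order in $n$.

For quantum systems the exact statement survives. When $I(A_{1};A_{2}|C)=0$, the system $C$ contains a classical label that renders $A_{1}$ and $A_{2}$ independent \cite{HJPW04}. This structure is not stable in a dimension-independent way \cite{ILW08,CSW12}, and since the work of Fawzi and Renner \cite{FR15} its robust substitute has been recoverability. Wilde \cite{W15} showed by complex interpolation that any loss $\Delta$ of relative entropy can be undone with fidelity $e^{-\Delta}$ by a rotated Petz map, and the rotation was then made universal in \cite{JRSWW18}. Wilde also treated the quantity \eqref{eq:cmpi}, which defines the multipartite squashed entanglement. He showed that the sites can be regenerated from $C$ one after another, with fidelity at least $\exp(-I(A_{1}:\cdots:A_{n}|C))$ \cite[Section~5.7]{W15}.

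This falls short of the classical statement in two ways. The fidelity guarantee is exponentially small when the information is $\varepsilon n$. Moreover, systems emitted by a common quantum memory can be entangled, so regeneration alone does not yield a mixture of product states.

The present paper closes both gaps for sites of a fixed dimension $d$. Informally, Theorem~\ref{thm:main} says that a quantum common cause can be replaced by a classical one. If \eqref{eq:cmpi} is small per site, then the state of the sites is close per site, in quantum Wasserstein distance, to a mixture of product states whose label is hardly more informative than $C$. The bounds depend neither on $n$ nor on the dimension of $C$. Theorem~\ref{thm:lift} goes in the opposite direction. It turns a separable approximation in relative entropy into an exact decomposition into weakly entangled pure states, at the price of discarding a small fraction of the sites.

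Together these show that, for fixed $d$ and up to the loss of a vanishing fraction of the sites, five standard measures agree on whether entanglement is extensive (Theorem~\ref{thm:equiv}). This is unlike the case of two large systems, where squashed entanglement, relative entropy of entanglement, and entanglement of formation can be very far apart \cite{HLW06,CSW12}. The equivalence fails without the discarding, and Theorem~\ref{thm:main} fails without some dependence on $d$ (Remark~\ref{rem:necessary}).

The closest earlier work concerns the faithfulness of bipartite squashed entanglement \cite{BCY11,LW18,BT24}. Our starting point is the method of Li and Winter \cite{LW18}, who apply a recovery map repeatedly and then use a de Finetti theorem. They left the case $n\geq3$ open, because the recovery maps of different parties act on the same system and may interfere. The difficulty is absent when each party has its own conditioning system, a case settled by Wilde \cite{W15b}. We show that the interference is itself controlled by conditional mutual information. To obtain uniformity in $n$, we iterate one global recovery map and charge each error to a single site. In the classical setting, structure theorems with errors proportional to $n$ were developed by Austin \cite{A18,A20}, and we obtain a quantum counterpart of one of them.

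Section~\ref{sec:background} collects definitions and tools. Sections~\ref{sec:main} and~\ref{sec:lift} prove the two main theorems, and Section~\ref{sec:consequences} derives their consequences. Section~\ref{sec:discussion} lists open questions. Two supporting estimates are proved in the appendices.

\section{Background}\label{sec:background}

All Hilbert spaces are finite-dimensional and all logarithms are natural. The system $A\equiv A_{1}\cdots A_{n}$ consists of $n$ sites of dimension $d\geq2$. For $S\subseteq[n]\equiv\{1,\ldots,n\}$, we write $\rho_{S}$ and $\rho_{SC}$ for the marginals on $A_{S}$ and $A_{S}C$. The maximally mixed state on $A_{S}$ is $\pi_{S}$. The set $\Sep$ of fully separable states is the convex hull of the product states. The symbols $c_{d}$ and $C_{d}$ denote positive constants that depend only on $d$ and may change from line to line.

We use the following entanglement measures:
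\begin{align}
\Esq(\rho) & \equiv\inf_{\rho_{AC}}I(A_{1}:\cdots:A_{n}|C)_{\rho}, & E_{F}(\rho) & \equiv\min_{\{p_{x},\psi_{x}\}}\sum_{x}p_{x}\sum_{i}H(A_{i})_{\psi_{x}},\\
E_{R}(\rho) & \equiv\min_{\sigma\in\Sep}D(\rho\Vert\sigma), & E_{R}^{\infty}(\rho) & \equiv\lim_{N\rightarrow\infty}\frac{1}{N}E_{R}(\rho^{\otimes N}).
\end{align}
The first is the multipartite squashed entanglement \cite{AHS08,YHHHOS09}, without a factor of $1/2$; the infimum is over extensions of $\rho$. The second is the entanglement of formation, and the minimum is over pure-state decompositions of $\rho$. Taking $C$ to hold the label $x$ shows that $\Esq\leq E_{F}$. In $E_{R}^{\infty}$, party $i$ holds all $N$ copies of $A_{i}$.

The quantum Wasserstein norm \cite{DMTL21} of a traceless Hermitian operator $X$ on $A$ is
\begin{equation}
\Vert X\Vert_{W_{1}}\equiv\frac{1}{2}\min\Big\{\sum_{i}\Vert X_{i}\Vert_{1}:X=\sum_{i}X_{i},\ X_{i}=X_{i}^{\dag},\ \Tr_{A_{i}}X_{i}=0\Big\}.
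\end{equation}
It extends the Hamming transportation distance, and it satisfies \cite{DMTL21}
\begin{equation}
\tfrac{1}{2}\Vert X\Vert_{1}\leq\Vert X\Vert_{W_{1}}\leq\tfrac{n}{2}\Vert X\Vert_{1}.\label{eq:W1-trace}
\end{equation}
Equality holds on the left if $\Tr_{A_{i}}X=0$ for some $i$. Tensoring $X$ with a state on further sites does not increase the norm. Let $\mathcal{D}_{q}(X)\equiv(1-q)X+q\Tr\{X\}\one/d$ be the depolarizing channel. By applying it to the sites of a set $U$ one at a time, we find for every state $\rho$ that
\begin{equation}
\Vert\rho-\mathcal{D}_{q}^{\otimes U}(\rho)\Vert_{W_{1}}\leq q|U|.\label{eq:depol}
\end{equation}

Our principal tool is a Hilbert--Schmidt form of the recoverability theorem of \cite{W15,JRSWW18}. Estimates of this kind appear in \cite{JL22}, and the version below is contained in \cite[Theorem~II.1]{Y26}. We include its short proof. Throughout, $\Ex_{t}$ denotes the average over $t\in\mathbb{R}$ with the even probability density $\beta_{0}(t)\equiv\frac{\pi}{2}(\cosh\pi t+1)^{-1}$, and
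\begin{equation}
z\equiv(1+\ii t)/2.
\end{equation}

\begin{theorem}\label{thm:HS}
Let $\rho$ be a positive definite state and $\sigma$ a positive definite operator on a bipartite system $BB^{\prime}$. Then
\begin{equation}
\Ex_{t}\left\Vert \rho^{z}-\sigma^{z}\sigma_{B}^{-z}\rho_{B}^{z}\right\Vert _{2}^{2}\leq D(\rho\Vert\sigma)-D(\rho_{B}\Vert\sigma_{B}).\label{eq:HS}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta$ be the right-hand side. The function
\begin{equation}
u(\zeta)\equiv1-\operatorname{Re}\Tr\{\rho^{1-\zeta/2}\sigma^{\zeta/2}\sigma_{B}^{-\zeta/2}\rho_{B}^{\zeta/2}\}
\end{equation}
is bounded and harmonic on the strip $0\leq\operatorname{Re}\zeta\leq1$, and $u(\theta)/\theta\rightarrow\Delta/2$ as $\theta\searrow0$. On the left boundary the trace is the expectation of a unitary in the state $\rho$, so that $u\geq0$ there. The two operators in \eqref{eq:HS} have unit Hilbert--Schmidt norm, so their squared distance equals $2u(1+\ii t)$. The Poisson formula for the strip gives
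\begin{equation}
u(\theta)\geq\int_{\mathbb{R}}\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}\,u(1+\ii t)\,dt.
\end{equation}
Divide by $\theta$, let $\theta\searrow0$, and apply Fatou's lemma.
\end{proof}

The next lemma converts one bound of order $n$ into a separate bound for every retained site. Discarding a few coordinates for this purpose is in the spirit of \cite[Lemma~3.7]{A18}.

\begin{lemma}\label{lem:prune}
Let $T$ be a non-negative function on the subsets of $[n]$, and let $\lambda>0$. There is a set $S$ such that $|S^{c}|\leq T([n])/\lambda$ and $T(S)-T(S\setminus i)\leq\lambda$ for all $i\in S$.
\end{lemma}

\begin{proof}
Let $S$ minimize $T(S)+\lambda|S^{c}|$, and compare it with $[n]$ and with $S\setminus i$.
\end{proof}

We also need the fact that local noise makes logarithms Lipschitz. The idea comes from \cite{PW16}, and continuity of the quantum entropy in this norm was first shown in \cite{DMTL21}. Define $g(u)\equiv u\log(2ed^{2}/u)$, with $g(0)\equiv0$.

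\begin{lemma}\label{lem:smooth}
(a) Let $q\in(0,1/2]$, $\ell\equiv\log(d^{2}/q)$, and $M\equiv\mathcal{D}_{q}^{\otimes n}(M_{0})$ for a nonzero $M_{0}\geq0$. Then $M>0$ and $M\geq(1-q)^{n}M_{0}$. With $M_{i}\equiv\sqrt{q}\,\one_{A_{i}}\otimes\Tr_{A_{i}}M$, we have for every traceless Hermitian $X$ that
\begin{equation}
e^{-\ell/2}M_{i}\leq M\leq e^{\ell/2}M_{i},\qquad|\Tr\{X\log M\}|\leq\ell\Vert X\Vert_{W_{1}}.\label{eq:lip}
\end{equation}
(b) If two states satisfy $\Vert\rho-\sigma\Vert_{W_{1}}\leq un$ with $u\in(0,1]$, then
\begin{equation}
H(\sigma)\leq H(\rho)+ng(u),\qquad D\big(\rho\big\Vert\mathcal{D}_{u/2}^{\otimes n}(\sigma)\big)\leq2ng(u).\label{eq:cont}
\end{equation}
\end{lemma}

\begin{proof}
(a) Expanding the channels gives $M>0$, $M\geq(1-q)^{n}M_{0}$, and $M\geq(q/d)\one\otimes\Tr_{A_{i}}M$. Averaging over the $d^{2}$ Weyl operators on $A_{i}$ gives $M\leq d\,\one\otimes\Tr_{A_{i}}M$. Operator monotonicity of the logarithm then implies $\Vert\log M-\log M_{i}\Vert_{\infty}\leq\ell/2$. The last claim follows because $\Tr\{X_{i}\log M_{i}\}=0$ whenever $\Tr_{A_{i}}X_{i}=0$.

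(b) Take $q=u/2$, and let $\rho^{\prime}$ and $\sigma^{\prime}$ be the depolarized states. Then $D(\rho\Vert\rho^{\prime})\leq-n\log(1-q)\leq un$, so part (a) gives
\begin{equation}
H(\sigma)\leq-\Tr\{\sigma\log\rho^{\prime}\}\leq H(\rho)+un+\ell un=H(\rho)+ng(u).
\end{equation}
Exchanging the two states gives $-\Tr\{\rho\log\sigma^{\prime}\}\leq H(\sigma)+ng(u)\leq H(\rho)+2ng(u)$.
\end{proof}

Finally, we recall Chiribella's form of the de Finetti theorem \cite{C11} (see also \cite{NOP09,H13}). On the symmetric subspace of $(\mathbb{C}^{d^{2}})^{\otimes k}$, consider the measurement
\begin{equation}
\tbinom{d^{2}+k-1}{k}\,\varphi^{\otimes k}\,d\varphi,\label{eq:povm}
\end{equation}
where $d\varphi$ is the uniform measure on pure states. For $m\leq k$, let $\mathcal{M}_{m}$ be the channel that performs this measurement and prepares $\varphi^{\otimes m}$. Then
\begin{equation}
\mathcal{M}_{m}=\mu_{m}\Tr_{k-m}+(1-\mu_{m})\mathcal{M}_{m}^{\prime},\qquad\mu_{m}=\frac{\binom{k}{m}}{\binom{d^{2}+k+m-1}{m}}\geq1-\frac{m^{2}d^{2}}{k+d^{2}}.\label{eq:definetti}
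\end{equation}
Here $\Tr_{k-m}$ discards $k-m$ of the factors, $\mathcal{M}_{m}^{\prime}$ is a channel, and $\mathcal{M}_{1}^{\prime}$ always outputs the maximally mixed state.

\section{Bounds from the conditional multipartite information}\label{sec:main}

This section proves our main result (Theorem~\ref{thm:main}). We first construct a process that regenerates the sites from $C$ many times.

Let $\rho_{AC}$ be positive definite and fix $t$. For $U\subseteq[n]$, let $A_{U}^{\prime}$ be a copy of $A_{U}$, and let $|\Gamma_{U}\rangle\equiv\bigotimes_{i\in U}\sum_{a}|a\rangle_{A_{i}}|a\rangle_{A_{i}^{\prime}}$. Define an operator from $C$ to $A_{U}A_{U}^{\prime}C$ by
\begin{equation}
V_{U}\equiv\rho_{UC}^{z}\,\rho_{C}^{-z}\,(|\Gamma_{U}\rangle\otimes\one_{C}).
\end{equation}
Because $z+\bar{z}=1$, we have
\begin{equation}
V_{U}^{\dag}V_{U}=\one_{C},\qquad\Tr_{A_{U}^{\prime}}\{V_{U}\rho_{C}V_{U}^{\dag}\}=\rho_{UC}.\label{eq:stationary}
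\end{equation}
Thus $V_{U}$ is an isometric extension of a rotated Petz map, and it leaves the state of $C$ unchanged.

For an operator $X$ with domain $C$, put $\Vert X\Vert_{\rho}\equiv\Vert X\rho_{C}^{1/2}\Vert_{2}=\Vert X\rho_{C}^{z}\Vert_{2}$. For disjoint sets $U$ and $R$,
\begin{equation}
\Vert V_{U\cup R}-V_{U}V_{R}\Vert_{\rho}=\left\Vert \rho_{URC}^{z}-\rho_{UC}^{z}\rho_{C}^{-z}\rho_{RC}^{z}\right\Vert _{2}.
\end{equation}
Theorem~\ref{thm:HS}, with $B=A_{R}C$ and $\sigma=\rho_{UC}\otimes\one_{R}$, bounds the mean square of this quantity by $I(A_{U};A_{R}|C)$. Now fix a set $S$. For $U\subseteq S$, define
\begin{equation}
\delta_{U}(t)\equiv\Vert V_{S}-V_{U}V_{S\setminus U}\Vert_{\rho}+\Vert V_{S}-V_{S\setminus U}V_{U}\Vert_{\rho}.
\end{equation}
Conditional mutual information is symmetric, so the same bound applies to both orders:
\begin{equation}
\Ex_{t}\,\delta_{U}(t)\leq2\sqrt{I(A_{U};A_{S\setminus U}|C)}.\label{eq:commute}
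\end{equation}
In this sense the recovery isometries of $U$ and $S\setminus U$ approximately commute.

A \emph{word} is a product of isometries $V_{U}$, each acting on the current system $C$ and emitting fresh registers. The registers emitted the $j$th time that site $i$ is regenerated are called $A_{i}^{j}$ and $A_{i}^{\prime j}$. By \eqref{eq:stationary}, the system $C$ is in the state $\rho_{C}$ at every point of a word applied to $\rho_{C}$. Hence, if $X$ and $Y$ are words with the same outputs and $W,W^{\prime}$ are arbitrary words, then
\begin{equation}
\Vert W^{\prime}XW-W^{\prime}YW\Vert_{\rho}=\Vert X-Y\Vert_{\rho}.\label{eq:substitute}
\end{equation}

\begin{definition}\label{def:array}
Let $\Omega$ be the marginal of $V_{S}^{k}\rho_{C}(V_{S}^{k})^{\dag}$ on the array of registers $A_{i}^{j}$, with rows $i\in S$ and columns $j\in[k]$. For $\mathbf{j}\in[k]^{S}$, let $\rho^{\mathbf{j}}$ be the marginal of $\Omega$ on $(A_{i}^{j_{i}})_{i\in S}$, regarded as a state on $A_{S}$. Let $\overline{\Omega}$ be the average of $\Omega$ over independent permutations within each row.
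\end{definition}

Every column of $\Omega$ is exactly in the state $\rho_{S}$. Every column of $\overline{\Omega}$ is in the state $\overline{\rho}$ obtained by averaging $\rho^{\mathbf{j}}$ uniformly over $\mathbf{j}$. The key fact is that some rows can be shifted in time while the others stay in place.

\begin{lemma}\label{lem:shift}
Let $\mathbf{j},\mathbf{j}^{\prime}\in[k]^{S}$, where $\mathbf{j}^{\prime}$ is obtained from $\mathbf{j}$ by adding one to each coordinate in $U$. Then
\begin{equation}
\tfrac{1}{2}\Vert\rho^{\mathbf{j}}-\rho^{\mathbf{j}^{\prime}}\Vert_{1}\leq k\,\delta_{U}(t).
\end{equation}
\end{lemma}

\begin{proof}
Put $R\equiv S\setminus U$, and bracket a single word in two ways:
\begin{equation}
V_{U}(V_{R}V_{U})^{k}=(V_{U}V_{R})^{k}V_{U}.
\end{equation}
On each side, replace the $k$ brackets by $V_{S}$, one at a time. By \eqref{eq:substitute} and the triangle inequality,
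\begin{equation}
\Vert V_{U}V_{S}^{k}-V_{S}^{k}V_{U}\Vert_{\rho}\leq k\,\delta_{U}(t).
\end{equation}
The left-hand side is the distance between the two unit vectors that these words produce from a purification of $\rho_{C}$. It therefore bounds half the trace norm of the difference of any two corresponding marginals. Take the marginal on $(A_{i}^{j_{i}^{\prime}})_{i\in S}$.

In the word $V_{U}V_{S}^{k}$, the extra factor acts last and does not touch these registers, so the marginal is $\rho^{\mathbf{j}^{\prime}}$. In the word $V_{S}^{k}V_{U}$, the extra factor acts first and leaves $C$ in the state $\rho_{C}$. Its only effect on the later outputs is to raise the labels in the rows of $U$ by one, so the marginal is $\rho^{\mathbf{j}}$.
\end{proof}

We now come to the main theorem.

\begin{theorem}\label{thm:main}
Let $\rho_{AC}$ be a state of $n$ sites of dimension $d$ and a finite-dimensional system $C$. Suppose that $I(A_{1}:\cdots:A_{n}|C)_{\rho}\leq\varepsilon n$ with $\varepsilon>0$, and put $\eta\equiv(d^{8}\varepsilon)^{1/7}$. Then there is a state
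\begin{equation}
\sigma_{XA}=\sum_{x}p_{x}|x\rangle\langle x|_{X}\otimes\tau_{1}^{x}\otimes\cdots\otimes\tau_{n}^{x}
\end{equation}
such that
\begin{align}
\Vert\rho_{A}-\sigma_{A}\Vert_{W_{1}} & \leq3\eta n,\label{eq:main-distance}\\
I(X;A)_{\sigma} & \leq I(C;A)_{\rho}+C_{d}\,\eta^{1/4}n.\label{eq:main-info}
\end{align}
\end{theorem}

\begin{proof}
If $\eta>1$, take $X$ trivial and $\sigma_{A}=\pi_{[n]}$. Otherwise pick
\begin{equation}
\lambda\equiv\varepsilon/\eta=\eta^{6}/d^{8},\qquad k\equiv\lfloor d^{2}/\eta\rfloor,\qquad q\equiv d^{2}/(k+d^{2}),
\end{equation}
so that $k^{2}\sqrt{\lambda}\leq\eta$ and $q\leq\eta$. We first construct an ensemble for an arbitrary positive definite $\rho_{AC}$, keeping these parameters fixed.

Apply Lemma~\ref{lem:prune} to $T(S)\equiv\sum_{i\in S}H(A_{i}|C)-H(A_{S}|C)$, which is non-negative by strong subadditivity. This gives a set $S$ with $|S^{c}|\leq T([n])/\lambda$ and
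\begin{equation}
I(A_{i};A_{S\setminus i}|C)=T(S)-T(S\setminus i)\leq\lambda\qquad\text{for all }i\in S.
\end{equation}
By \eqref{eq:commute}, we can fix one value of $t$ for which $\sum_{i\in S}\delta_{\{i\}}(t)\leq2n\sqrt{\lambda}$. Form the array of Definition~\ref{def:array} with this $S$, $t$, and $k$.

If $\mathbf{j}$ and $\mathbf{j}^{\prime}$ differ only in coordinate $i$, then $\rho^{\mathbf{j}}$ and $\rho^{\mathbf{j}^{\prime}}$ have exactly the same marginal on $A_{S\setminus i}$. Their Wasserstein distance is therefore equal to $\frac{1}{2}\Vert\rho^{\mathbf{j}}-\rho^{\mathbf{j}^{\prime}}\Vert_{1}$. We can pass from $(1,\ldots,1)$ to any $\mathbf{j}$ by raising coordinate $i$ a total of $j_{i}-1$ times. Applying Lemma~\ref{lem:shift} to each step and averaging over $\mathbf{j}$ gives
\begin{equation}
\Vert\rho_{S}-\overline{\rho}\Vert_{W_{1}}\leq\frac{k(k-1)}{2}\sum_{i\in S}\delta_{\{i\}}(t)\leq k^{2}\sqrt{\lambda}\,n\leq\eta n.\label{eq:to-bar}
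\end{equation}

Next consider the canonical purification $(\overline{\Omega}^{1/2}\otimes\one)\sum_{a}|a\rangle|a\rangle$, where $a$ runs over the product basis of the array. Each entry of the array is now doubled and has dimension $d^{2}$. The vector is invariant under permutations of the doubled entries within any row, so each row is supported on its symmetric subspace. Perform the measurement \eqref{eq:povm} on every row. Let $\varphi_{i}$ be the outcome in row $i$, and let $\tau_{i}$ be its marginal on $A_{i}$. For $i\notin S$, set $\tau_{i}\equiv\one/d$. Applying \eqref{eq:definetti} with $m=1$ to each row shows that
\begin{equation}
\sigma_{A}\equiv\Ex\,[\tau_{1}\otimes\cdots\otimes\tau_{n}]=\mathcal{D}_{q}^{\otimes S}(\overline{\rho})\otimes\pi_{S^{c}}.
\end{equation}
Using \eqref{eq:to-bar}, and \eqref{eq:depol} for both $S^{c}$ and $S$, we obtain
\begin{equation}
\Vert\rho_{A}-\sigma_{A}\Vert_{W_{1}}\leq|S^{c}|+\eta n+qn\leq I(A_{1}:\cdots:A_{n}|C)_{\rho}/\lambda+2\eta n.\label{eq:distance-raw}
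\end{equation}
In Appendix~\ref{app:entropy} we show that the same ensemble satisfies
\begin{equation}
\sum_{i}\Ex\,H(\tau_{i})\geq\sum_{i}H(A_{i}|C)_{\rho}-3d^{2}\eta^{1/3}\log(2/\eta)\,n.\label{eq:entropy-raw}
\end{equation}

The pair $(\sigma_{A},\sum_{i}\Ex H(\tau_{i}))$ lies in the convex hull of the compact set of pairs $(\bigotimes_{i}\tau_{i},\sum_{i}H(\tau_{i}))$. This hull is compact, and each of its points comes from a finite ensemble. The bounds \eqref{eq:distance-raw} and \eqref{eq:entropy-raw} are continuous in $\rho_{AC}$. Hence, for every $\rho_{AC}$, singular or not, some finite ensemble satisfies both.

The hypothesis now turns \eqref{eq:distance-raw} into \eqref{eq:main-distance}. For \eqref{eq:main-info}, write $I(X;A)_{\sigma}=H(\sigma_{A})-\sum_{i}\Ex H(\tau_{i})$. By \eqref{eq:W1-trace} and \eqref{eq:cont}, the first term is at most $H(\rho_{A})+ng(\min\{3\eta,1\})$. The second term is bounded by \eqref{eq:entropy-raw} together with $\sum_{i}H(A_{i}|C)\geq H(A|C)$. Both error terms are at most $C_{d}\eta^{1/4}n$.
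\end{proof}

\begin{remark}
Taking the infimum over extensions gives
\begin{equation}
\frac{1}{n}\min_{\sigma\in\Sep}\Vert\rho-\sigma\Vert_{W_{1}}\leq3\left(\frac{d^{8}\Esq(\rho)}{n}\right)^{1/7}.\label{eq:transport}
\end{equation}
In particular, $\Esq$ vanishes only on fully separable states. The substance of \eqref{eq:transport}, however, is its uniformity in $n$. This cannot be obtained by examining a bounded number of sites at a time, because all such marginals of a highly entangled state may be maximally mixed.
\end{remark}

\section{Bounds from the relative entropy of entanglement}\label{sec:lift}

We now use Theorem~\ref{thm:HS} in the opposite direction. The operator $K=\rho^{z}\sigma^{-z}$ satisfies $K\sigma K^{\dag}=\rho$, so it maps any decomposition of $\sigma$ to a decomposition of $\rho$. If discarding a site loses little relative entropy, then $K$ hardly acts on that site and so can hardly entangle it.

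\begin{theorem}\label{thm:lift}
Let $\rho$ be a state of $n$ sites of dimension $d$, and let $\lambda\in(0,1]$. There is a set $S\subseteq[n]$ such that
\begin{equation}
|S^{c}|\leq E_{R}(\rho)/\lambda,\qquad E_{F}(\rho_{S})\leq n\lambda\log(ed/\lambda).
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma\in\Sep$. We first prove the claim with $D(\rho\Vert\sigma)$ in place of $E_{R}(\rho)$, assuming that $\rho$ and $\sigma$ are positive definite. Apply Lemma~\ref{lem:prune} to $T(S)\equiv D(\rho_{S}\Vert\sigma_{S})$, and put $K_{U}\equiv\rho_{U}^{z}\sigma_{U}^{-z}$. For $i\in S$, unitary invariance and taking adjoints give
\begin{equation}
\big\Vert(K_{S}-K_{S\setminus i})\sigma_{S}^{1/2}\big\Vert_{2}=\big\Vert\rho_{S}^{\bar{z}}-\sigma_{S}^{\bar{z}}\sigma_{S\setminus i}^{-\bar{z}}\rho_{S\setminus i}^{\bar{z}}\big\Vert_{2}.
\end{equation}
Since $\beta_{0}$ is even, Theorem~\ref{thm:HS} bounds the mean square of this quantity by $T(S)-T(S\setminus i)\leq\lambda$. We can therefore fix $t$ such that
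\begin{equation}
\sum_{i\in S}\big\Vert(K_{S}-K_{S\setminus i})\sigma_{S}^{1/2}\big\Vert_{2}^{2}\leq\lambda|S|.\label{eq:influence}
\end{equation}

Write $\sigma_{S}=\sum_{x}p_{x}|\phi_{x}\rangle\langle\phi_{x}|$, with $|\phi_{x}\rangle=\bigotimes_{i\in S}|\phi_{x,i}\rangle$ a product of unit vectors. Define weights $p_{x}^{\prime}$ and unit vectors $|\psi_{x}\rangle$ by
\begin{equation}
\sqrt{p_{x}^{\prime}}\,|\psi_{x}\rangle\equiv\sqrt{p_{x}}\,K_{S}|\phi_{x}\rangle.
\end{equation}
Then $\sum_{x}p_{x}^{\prime}|\psi_{x}\rangle\langle\psi_{x}|=K_{S}\sigma_{S}K_{S}^{\dag}=\rho_{S}$.

Let $Q_{x,i}\equiv\one-|\phi_{x,i}\rangle\langle\phi_{x,i}|$ act on $A_{i}$, and put $u_{x,i}\equiv\langle\psi_{x}|Q_{x,i}|\psi_{x}\rangle$. The operator $K_{S\setminus i}$ acts trivially on $A_{i}$, so $Q_{x,i}K_{S\setminus i}|\phi_{x}\rangle=0$. It follows that
\begin{equation}
\sum_{x}p_{x}^{\prime}u_{x,i}=\sum_{x}p_{x}\big\Vert Q_{x,i}(K_{S}-K_{S\setminus i})|\phi_{x}\rangle\big\Vert^{2}\leq\big\Vert(K_{S}-K_{S\setminus i})\sigma_{S}^{1/2}\big\Vert_{2}^{2}.
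\end{equation}
By \eqref{eq:influence}, the average of $u_{x,i}$ over $x$ and $i\in S$ is at most $\lambda$. Dephasing $A_{i}$ in a basis that contains $|\phi_{x,i}\rangle$ shows that $H(A_{i})_{\psi_{x}}\leq u_{x,i}\log(ed/u_{x,i})$. The function $u\log(ed/u)$ is concave and increasing on $[0,1]$, which gives the bound on $E_{F}(\rho_{S})$.

In general, let $\sigma$ attain $E_{R}(\rho)$, and mix both states with $\pi_{[n]}$, with the same weight tending to zero. By joint convexity this does not increase their relative entropy. One set $S$ occurs along a subsequence, and lower semicontinuity of $E_{F}$ completes the proof.
\end{proof}

\section{Consequences and applications of Theorems~\ref{thm:main} and~\ref{thm:lift}}\label{sec:consequences}

The two theorems close a cycle of inequalities among entanglement measures. We state this first. We then give applications to state preparation, extendibility, and the dual total correlation.

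\subsection{Equivalence of measures of extensive entanglement}

For a state $\rho$ of $n$ sites, define five densities:
\begin{gather}
w\equiv\frac{1}{n}\min_{\sigma\in\Sep}\Vert\rho-\sigma\Vert_{W_{1}},\qquad r\equiv\frac{1}{n}E_{R}(\rho),\qquad r_{\infty}\equiv\frac{1}{n}E_{R}^{\infty}(\rho),\\
s\equiv\frac{1}{n}\min_{S}\big\{|S^{c}|+\Esq(\rho_{S})\big\},\qquad f\equiv\frac{1}{n}\min_{S}\big\{|S^{c}|+E_{F}(\rho_{S})\big\}.
\end{gather}
In the last two, sites may be discarded at unit cost. We have $w,s,f\leq1$ and $r_{\infty}\leq r\leq\log d$.

\begin{theorem}\label{thm:equiv}
For every $n$ and every state of $n$ sites of dimension $d$,
\begin{equation}
w\leq4(d^{8}s)^{1/7},\qquad r\leq2g(w),\qquad s\leq f,\qquad c_{d}\,r^{54}\leq r_{\infty}\leq r,
\end{equation}
and $f\leq\sqrt{r}\log(e^{2}d/\sqrt{r})$ whenever $r\leq1$. Consequently, there is a universal exponent $\kappa>0$ such that
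\begin{equation}
x\leq C_{d}\,y^{\kappa}\qquad\text{for all }x,y\in\{w,r,r_{\infty},s,f\}.
\end{equation}
Along any sequence of states with $d$ fixed, if one of the five densities tends to zero, then all of them do.
\end{theorem}

\begin{proof}
Let $S$ attain the minimum in $s$. The state $\rho_{S}\otimes\pi_{S^{c}}$ has squashed entanglement at most $sn$, and it is within Wasserstein distance $sn$ of $\rho$ by \eqref{eq:depol}. Then \eqref{eq:transport} gives $w\leq s+3(d^{8}s)^{1/7}\leq4(d^{8}s)^{1/7}$.

The bound $r\leq2g(w)$ follows from \eqref{eq:cont}, because local noise preserves $\Sep$. The bound $s\leq f$ follows from $\Esq\leq E_{F}$. The bound on $f$ is Theorem~\ref{thm:lift} with $\lambda=\sqrt{r}$ (and $f=0$ if $r=0$). The lower bound on $r_{\infty}$ is a further application of \eqref{eq:transport}, given in Appendix~\ref{app:regularized}. Since all five densities are bounded in terms of $d$, the last statements follow by composing these inequalities.
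\end{proof}

\begin{remark}\label{rem:necessary}
Discarding is necessary. The $n$-qubit GHZ state has $E_{R}\leq\log2$, while $\Esq=E_{F}=n\log2$. For even $n\geq4$, the maximally mixed state on the code with Pauli stabilizers $X^{\otimes n}$ and $Z^{\otimes n}$ has $\Esq\leq2\log2$. It has $E_{F}=n\log2$, because every code vector has maximally mixed one-qubit marginals.

Some dependence on $d$ in \eqref{eq:transport} is also necessary. The antisymmetric state of two sites has $\Esq=O(1/d)$ and is at trace distance at least $1/2$ from $\Sep$ \cite{CSW12}, so that $w\geq1/4$.
\end{remark}

\subsection{Preparation cost and hypothesis testing}

By the generalized quantum Stein's lemma \cite{HY24,L24}, $E_{R}^{\infty}(\rho)$ is the optimal type-II error exponent for testing copies of $\rho$ against fully separable states. Theorem~\ref{thm:equiv} thus says that entanglement which is hard to detect is also cheap to create, on all but a few sites.

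\begin{corollary}
Let $\rho$ be a state of $n$ sites of dimension $d$, with $E_{R}^{\infty}(\rho)\leq\varepsilon n$ for some $\varepsilon>0$. There is a set $S$ with $|S^{c}|\leq C_{d}\varepsilon^{\kappa}n$ such that $\rho_{S}^{\otimes N}$ can be prepared by local operations and classical communication, with error vanishing as $N\rightarrow\infty$, from a total of $C_{d}\varepsilon^{\kappa}n$ Bell pairs per copy.
\end{corollary}

\begin{proof}
Let $S$ attain the minimum in $f$, and use the standard formation protocol \cite{BDSW96}. One party draws $x_{1},\ldots,x_{N}$ from an optimal decomposition of $\rho_{S}$, announces them, and prepares $\bigotimes_{l}\psi_{x_{l}}$. It then compresses each share to its typical subspace and teleports it. Any rate above $E_{F}(\rho_{S})/\log2$ suffices, and $f\leq C_{d}\varepsilon^{\kappa}$.
\end{proof}

\subsection{Simultaneous extendibility}

Call a state on $A$ \emph{simultaneously $k$-extendible} if it is the marginal of one column in a state of an $n\times k$ array that is invariant under permutations within each row. Li and Winter \cite{LW18} asked whether small multipartite squashed entanglement implies closeness to such a state. Lemma~\ref{lem:shift} gives a bound that depends neither on the dimensions nor on the number of parties.

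\begin{corollary}
For every state $\rho$ of finitely many finite-dimensional systems and every $k$, there is a simultaneously $k$-extendible state $\tau$ with $\frac{1}{2}\Vert\rho-\tau\Vert_{1}\leq2k(k-1)\sqrt{\Esq(\rho)}$.
\end{corollary}

\begin{proof}
The dimensions play no role in \eqref{eq:commute} or Lemma~\ref{lem:shift}. Let $\rho_{AC}$ be positive definite and take $S=[n]$. Any $\mathbf{j}$ is reached from $(1,\ldots,1)$ in $k-1$ steps, where step $l$ raises the coordinates in $U_{l}\equiv\{i:j_{i}>l\}$. Strong subadditivity gives $I(A_{U};A_{U^{c}}|C)\leq I(A_{1}:\cdots:A_{n}|C)$ for every $U$. Hence
\begin{equation}
\Ex_{t}\,\tfrac{1}{2}\Vert\rho_{A}-\rho^{\mathbf{j}}\Vert_{1}\leq2k(k-1)\sqrt{I(A_{1}:\cdots:A_{n}|C)}.
\end{equation}
Take $\tau\equiv\Ex_{t}\,\overline{\rho}$, which is extended by $\Ex_{t}\,\overline{\Omega}$. The simultaneously $k$-extendible states form a compact set, so the bound passes to singular extensions and to the infimum.
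\end{proof}

\subsection{Dual total correlation}

The dual total correlation of a state on $A$ is
\begin{equation}
\widetilde{I}(\rho)\equiv H(A)-\sum_{i}H(A_{i}|A_{[n]\setminus i}).
\end{equation}
A mixture of product states with label $X$ has $\widetilde{I}\leq I(X;A)$, by strong subadditivity. Austin \cite{A20} proved an approximate converse for probability measures: if $\widetilde{I}=o(n)$, then the measure is close in transportation distance to a mixture of products with low complexity. He obtains the mixture by conditioning on a few coordinates. For quantum states this step produces a quantum conditioning system, which Theorem~\ref{thm:main} converts to a classical one.

\begin{corollary}
Let $\rho$ be a state of $n$ sites of dimension $d$, with $\widetilde{I}(\rho)\leq\varepsilon n$ and $\varepsilon\in(0,1]$. There is a mixture $\sigma$ of product states, with label $X$, such that
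\begin{equation}
\Vert\rho-\sigma\Vert_{W_{1}}\leq C_{d}\,\varepsilon^{1/14}n,\qquad I(X;A)_{\sigma}\leq C_{d}\,\varepsilon^{1/56}n.
\end{equation}
\end{corollary}

\begin{proof}
The function $T(S)\equiv H(A_{S}|A_{S^{c}})-\sum_{i\in S}H(A_{i}|A_{[n]\setminus i})$ is non-negative by the chain rule and strong subadditivity. It satisfies $T([n])=\widetilde{I}(\rho)$ and $T(S)-T(S\setminus i)=I(A_{i};A_{S\setminus i}|A_{S^{c}})$. Apply Lemma~\ref{lem:prune} with $\lambda=\sqrt{\varepsilon}$, so that $|S^{c}|\leq\sqrt{\varepsilon}\,n$.

Move the sites of $S^{c}$ into a system $C$, and put maximally mixed sites in their place. This moves the state of $A$ by at most $\sqrt{\varepsilon}\,n$ in Wasserstein distance. The new state has $I(A;C)\leq2\sqrt{\varepsilon}\,n\log d$. By the chain rule and strong subadditivity, it also has
\begin{equation}
I(A_{1}:\cdots:A_{n}|C)\leq\sum_{i\in S}I(A_{i};A_{S\setminus i}|C)\leq\sqrt{\varepsilon}\,n.
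\end{equation}
Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

A recovery fidelity of $e^{-\varepsilon n}$ says little on its own. We have instead applied recoverability to one site at a time, where the loss is small, and compared each of the resulting operators with a single global one. This operator is $V_{S}$ in Section~\ref{sec:main} and $K_{S}$ in Section~\ref{sec:lift}. The comparison relies on the explicit rotated maps of \cite{W15}, and on the fact that the same distribution of rotations serves every site \cite{JRSWW18}.

Several questions remain open. We do not expect our exponents to be optimal. The exponent $1/7$ in \eqref{eq:transport} cannot be raised above $1/2$, as the states $\sqrt{1-p}\,|00\rangle+\sqrt{p}\,|11\rangle$ show for small $p$, and we do not know whether $1/2$ can be reached. Theorem~\ref{thm:main} describes the marginal on $A$ and makes no claim that $\rho_{AC}$ is near an exactly conditionally independent state. It would be interesting to know whether the label $X$ can be read out by a measurement on $C$ with polynomial error bounds.

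Finally, one can ask about the regime in which $\Esq(\rho)$ is small in total, and not only per site. Is $\rho$ then close to $\Sep$ in trace distance, with a bound that depends on $d$ but not on $n$?

\appendix

\section{Entropy of the product components}\label{app:entropy}

Here we prove \eqref{eq:entropy-raw}, one site at a time. For $i\notin S$ we have $H(\tau_{i})=\log d\geq H(A_{i}|C)$. So fix $i\in S$, and put $m\equiv\lfloor\eta^{-1/3}\rfloor$, which lies between $1$ and $k$.

Immediately after the $j$th application of $V_{S}$, the systems $A_{i}^{j}C$ are in the state $\rho_{A_{i}C}$. All later entries of the array are produced by a channel acting on $C$. For $j_{1}<\cdots<j_{m}$, the chain rule and data processing therefore give
\begin{equation}
H(A_{i}^{j_{1}}\cdots A_{i}^{j_{m}})_{\Omega}=\sum_{a=1}^{m}H(A_{i}^{j_{a}}|A_{i}^{j_{a+1}}\cdots A_{i}^{j_{m}})_{\Omega}\geq mH(A_{i}|C)_{\rho}.
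\end{equation}
Let $\omega$ be the marginal of $\overline{\Omega}$ on $m$ entries of row $i$. By concavity, $H(\omega)\geq mH(A_{i}|C)_{\rho}$.

By \eqref{eq:definetti}, the state $\Ex\,\tau_{i}^{\otimes m}$ is a mixture in which $\omega$ has weight $\mu_{m}\geq1-m^{2}q\geq1-\eta^{1/3}$. Using concavity again, together with $H(\omega)\leq m\log d$, we find that
\begin{equation}
H(\Ex\,\tau_{i}^{\otimes m})\geq\mu_{m}H(\omega)\geq mH(A_{i}|C)_{\rho}-m\eta^{1/3}\log d.
\end{equation}
On the other hand, the Holevo information of the ensemble $\{\tau_{i}^{\otimes m}\}$ is at most that of $\{\varphi_{i}^{\otimes m}\}$. The latter ensemble is supported on a symmetric subspace of dimension at most $(m+1)^{d^{2}}$. Thus
\begin{equation}
H(\Ex\,\tau_{i}^{\otimes m})\leq m\,\Ex H(\tau_{i})+d^{2}\log(m+1).
\end{equation}
Since $m\geq\eta^{-1/3}/2$ and $m+1\leq2/\eta$, we conclude that
\begin{equation}
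H(A_{i}|C)_{\rho}-\Ex H(\tau_{i})\leq\eta^{1/3}\big[\log d+2d^{2}\log(2/\eta)\big]\leq3d^{2}\eta^{1/3}\log(2/\eta).
\end{equation}

\section{Regularized relative entropy of entanglement}\label{app:regularized}

Here we prove that $r_{\infty}\geq c_{d}r^{54}$. The idea of controlling tensor powers of a test through a superadditive entanglement measure appears in \cite{LaW17}. For the geometric measure $G$ of pure states, the sharp bound $G^{\infty}\geq G/2$ was recently derived from a weak multiplicativity theorem \cite{Conj27}. The argument below does not use that theorem, and we make no attempt to optimize its exponent.

Let $h(M)\equiv\max_{\sigma\in\Sep}\Tr\{\sigma M\}$. The measured relative entropy satisfies \cite{BFT17}
\begin{equation}
D_{\mathbb{M}}(\rho\Vert\sigma)=\sup_{M>0}\big[\Tr\{\rho\log M\}+1-\Tr\{\sigma M\}\big]=\sup_{M>0}\big[\Tr\{\rho\log M\}-\log\Tr\{\sigma M\}\big],\label{eq:variational}
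\end{equation}
and it is at most $D(\rho\Vert\sigma)$. Applying Sion's minimax theorem to the first expression, and then optimizing the scale of $M$, gives
\begin{equation}
nr_{\mathbb{M}}\equiv\min_{\sigma\in\Sep}D_{\mathbb{M}}(\rho\Vert\sigma)=\sup\{\Tr\{\rho\log M_{0}\}:M_{0}>0,\ h(M_{0})=1\}.\label{eq:rM}
\end{equation}
Put $\gamma\equiv\min\{r_{\mathbb{M}},1\}$. The claim follows from the next two lemmas.

\begin{lemma}
We have $\gamma\geq c_{d}r^{6}$.
\end{lemma}

\begin{proof}
Let $\sigma$ attain the minimum in \eqref{eq:rM}, and put $\sigma^{\prime}\equiv(\sigma+\pi_{[n]})/2$. Round the eigenvalues of $\sigma^{\prime}$ up to integer powers of $e$. The resulting operator $\xi$ satisfies $\sigma/2\leq\xi\leq e\sigma^{\prime}$ and has at most $\nu\equiv n\log d+2$ distinct eigenvalues. The pinching inequality gives $D(\rho\Vert\xi)\leq D_{\mathbb{M}}(\rho\Vert\xi)+\log\nu$ (see \cite[Lemma~1]{BT24}). Therefore
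\begin{equation}
nr\leq D(\rho\Vert\sigma^{\prime})\leq D(\rho\Vert\xi)+1\leq nr_{\mathbb{M}}+\log(2e\nu)\leq nr_{\mathbb{M}}+C_{d}\sqrt{n}.
\end{equation}
So either $r_{\mathbb{M}}\geq r/2$ or $n\leq C_{d}/r^{2}$. In the second case, Pinsker's inequality for the Helstrom measurement and \eqref{eq:W1-trace} give $nr_{\mathbb{M}}\geq\frac{1}{2}\Vert\rho-\sigma\Vert_{1}^{2}\geq2w^{2}$. Since $r\leq2g(w)\leq C_{d}\sqrt{w}$, this yields $r_{\mathbb{M}}\geq c_{d}r^{6}$. The claim follows in both cases because $r\leq\log d$.
\end{proof}

\begin{lemma}
We have $r_{\infty}\geq c_{d}\gamma^{9}$.
\end{lemma}

\begin{proof}
We may assume that $\gamma>0$. Pick
\begin{equation}
q\equiv\frac{\gamma}{8},\qquad\ell\equiv\log\frac{d^{2}}{q},\qquad\theta\equiv\frac{(\gamma/12\ell)^{7}}{9d^{10}\ell},\qquad b\equiv3\ell\theta,
\end{equation}
so that $\ell>2$ and $b\leq1/2$. Let $M_{0}>0$ satisfy $h(M_{0})=1$, and define $M$ and $M_{i}$ as in Lemma~\ref{lem:smooth}. Then $h(M)\leq1$, because $\mathcal{D}_{q}^{\otimes n}$ is self-adjoint and preserves $\Sep$.

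By \eqref{eq:lip} and the L\"{o}wner--Heinz inequality, $\Vert M^{\zeta}M_{i}^{-\zeta}\Vert_{\infty}\leq e^{\ell|\operatorname{Re}\zeta|/2}$ whenever $|\operatorname{Re}\zeta|\leq1/2$. On the disc $|\zeta|\leq1/\ell$, the holomorphic function $M^{\zeta}M_{i}^{-\zeta}-\one$ thus has norm at most $3$, and it vanishes at the origin. The Schwarz lemma gives
\begin{equation}
M^{\theta}=(\one+B_{i})M_{i}^{\theta},\qquad\Vert B_{i}\Vert_{\infty}\leq b.
\end{equation}

Let $|\phi\rangle$ be a unit vector on $N$ copies of $A$ that is a product across the $n$ parties. Let $|\psi\rangle$ be the normalization of $(M^{\theta})^{\otimes N}|\phi\rangle$. We claim that $\psi$ is weakly entangled. The vector $|\chi\rangle\equiv(M_{i}^{\theta})^{\otimes N}|\phi\rangle$ is a product between party $i$ and the rest. Expanding in matrix units on $A_{i}$ writes $B_{i}$ as a sum of $d^{2}$ product operators, each of norm at most $b$. So the Schmidt coefficients of $(\one+B_{i})^{\otimes N}|\chi\rangle$ sum to at most $(1+d^{2}b)^{N}\Vert\chi\Vert$, while its norm is at least $(1-b)^{N}\Vert\chi\Vert$. Bounding the entropy by the R\'{e}nyi entropy of order $1/2$ gives
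\begin{equation}
H(A_{i}^{1}\cdots A_{i}^{N})_{\psi}\leq2N\log\frac{1+d^{2}b}{1-b}\leq3d^{2}bN.
\end{equation}

Let $\psi_{l}$ be the marginal of $\psi$ on copy $l$. We extend it by the earlier copies $A^{<l}$. Since $\psi$ is pure, the chain rule and strong subadditivity give
\begin{equation}
\sum_{l}\Esq(\psi_{l})\leq\sum_{l}\sum_{i}H(A_{i}^{l}|A^{<l})_{\psi}\leq\sum_{i}H(A_{i}^{1}\cdots A_{i}^{N})_{\psi}\leq3d^{2}bnN.
\end{equation}
Every $\sigma\in\Sep$ has $\Tr\{\sigma\log M\}\leq\log h(M)\leq0$. Hence \eqref{eq:lip}, \eqref{eq:transport}, and concavity imply that
\begin{equation}
\sum_{l}\Tr\{\psi_{l}\log M\}\leq3\ell nN(3d^{10}b)^{1/7}=\gamma nN/4.\label{eq:tilted}
\end{equation}

The function $\Lambda(y)\equiv\log\langle\phi|(M^{y})^{\otimes N}|\phi\rangle$ is convex and vanishes at zero, and $\Lambda^{\prime}(2\theta)$ is the left-hand side of \eqref{eq:tilted}. Therefore $\Lambda(2\theta)\leq2\theta\cdot\gamma nN/4$, for every product vector $|\phi\rangle$. Now use $(M^{2\theta})^{\otimes N}$ as the test operator in \eqref{eq:variational}, for $\rho^{\otimes N}$ and an arbitrary fully separable state. Since $M\geq(1-q)^{n}M_{0}\geq e^{-2qn}M_{0}$, we find that
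\begin{equation}
E_{R}^{\infty}(\rho)\geq2\theta\big[\Tr\{\rho\log M\}-\gamma n/4\big]\geq2\theta\big[\Tr\{\rho\log M_{0}\}-\gamma n/2\big].
\end{equation}
Taking the supremum over $M_{0}$ and using \eqref{eq:rM} gives $r_{\infty}\geq\theta\gamma$. This is at least $c_{d}\gamma^{9}$, because $\ell^{8}\leq C_{d}/\gamma$.
\end{proof}

\end{document}
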